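# SELF-CALIBRATION OF THE BOSE-BOO SENSOR ARRAY: GENERIC UNIQUENESS AND A MINIMAX RATE FOR THE DISPLACEMENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bose-Boo system records an image with an $L\times L$ array of sensors, $L$ even, each with $N\times N$ units and each slightly misplaced. We ask whether one exposure of an unknown image determines the misplacements. In the discrete model there are only as many measurements as image pixels. Nevertheless, for noise-free data, the Neumann boundary condition, $L\ge4$ and $N\ge 8L+20$, we prove that almost every set of displacement errors is uniquely determined by the exposure of almost every image, and we compute it by linear algebra. For $L=2$ this uniqueness fails. We then consider images with values in $[0,1]$ and arbitrary boundary values, observed under Gaussian and salt-and-pepper noise of known levels. For every even $L$, a closed-form estimator has mean error $O((N\rho)^{-1}+N^{-3/2}\rho^{-2})$. Here $\rho$ is the product of a spread of the displacement errors and a measure of variation of the line averages of the image. When Gaussian noise is present, $N$ is large and $\rho$ is small, this rate, truncated at one, is minimax optimal.

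**Key words.** High-resolution image reconstruction, displacement errors, self-calibration, mixed noise, minimax rate.

## 1. Introduction

High-resolution (HR) image reconstruction combines several shifted low-resolution (LR) frames into one finer image. In the system of Bose and Boo [3], the frames come from a prefabricated array of $L\times L$ sensors. Fabrication leaves every sensor a fraction of an HR pixel away from its intended position, so the noise-free observation is

$$c=A(\varepsilon)u. \tag{1}$$

Here $u$ is the HR image, $c$ consists of the interlaced frames, and $\varepsilon$ is the vector of the $2L^2$ displacement errors. Long, Lu, Shen and Xu [8] reconstruct $u$ from a noisy version of (1) by an $\mathrm{env}_{\ell^1}$/TV model, with $A(\varepsilon)$ given. Part of their motivation for a robust model is that the system cannot easily calibrate these errors by itself. We ask whether it can do so at all, with no test chart and no regularizer for the image.

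Counting suggests that it cannot. The matrix $A(\varepsilon)$ is square, so the pair $(\varepsilon,u)$ has more components than $c$. Earlier work on unknown shifts takes one of three routes.

- *Regularization.* Ng, Koo and Bose [10] and Fu and Barlow [6] estimate $\varepsilon$ and $u$ together by regularized total least squares. To our knowledge, no uniqueness theorem or statistical rate for $\varepsilon$ is known for these methods.
- *Oversampling.* Vandewalle, Sbaiz, Vandewalle and Vetterli [14] prove generic uniqueness when the samples are at least as numerous as the signal coefficients and the offsets together. The subspace argument of Šroubek, Cristóbal and Flusser [12] uses more than $L^2$ frames. Neither covers (1).
- *Structure in the scene or the kernel.* Baboulaz and Dragotti [2] register frames exactly from step edges, or from moments of an isolated object when the sampling kernel reproduces polynomials. The box kernel of a Bose-Boo sensor reproduces only constants.

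Cramér-Rao bounds for joint registration and reconstruction are studied in [11]. The recent paper [5] removes the null space of box sampling by using several pixel sizes, with known shifts.

The first contribution of this paper is an exact answer for the Neumann boundary condition used in [8]. Let $L\ge4$ and $N\ge8L+20$. For almost every $\varepsilon$ and almost every $u$, the data $c$ determine $\varepsilon$ among all admissible errors. They also determine $u$ up to the null space of $A(0)$, so nothing is lost by not knowing $\varepsilon$. For $L=2$, in contrast, almost every $\varepsilon$ explains any given data.

The reason is that the units of a sensor tile each line. Summing a frame along a line therefore removes its displacement in that direction, up to a boundary term. This leaves $L^2$ frames of a one-dimensional problem whose magnification is only $L$.

The second contribution concerns the mixed noise and the box constraint of [8]. For every even $L$, including $L=2$, and with no boundary condition, we give an estimator that needs one pass over the data. Its error is controlled by an explicit parameter $\rho$, provided that $\rho>0$ and the noise levels are known. We prove a matching lower bound when Gaussian noise is present. In that case, uniformly consistent calibration is possible exactly when $N^{3/4}\rho\to\infty$.

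Several tools come from elsewhere. Registration by projections goes back to Alliney and Morandi [1], and reproduction properties of the kernel are exploited in [2]. Building a desired response from windows of recorded data is the idea of data-driven simulation [9, 15]. Our variance correction is standard in measurement error models [7], two-term rates of the same kind occur in singular subspace estimation [4], and the lower bound uses Le Cam's method [13].

Section 2 formulates the model and reduces it to line means. Section 3 treats exact calibration. The estimator is introduced in section 4, analyzed in section 5 and shown to be optimal in section 6. Section 7 concludes.

## 2. The Bose-Boo Model and Its Line Means

Let $L=2h$ and $n=LN$. We identify an image $u=(u_{ij})$ with the function equal to $u_{ij}$ on $(i-1,i)\times(j-1,j)$. The field of view is $[0,n]^2$. Under the *Neumann boundary condition*, $u$ is extended by even reflection across its sides. Define

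$$w(x,y):=\frac1{L^2}\int_{x-h}^{x+h}\int_{y-h}^{y+h}u(\xi,\xi')\,d\xi'\,d\xi .$$

Since $h$ is an integer, $w$ is bilinear on each unit square.

For $1\le p,q\le L$, sensor $(p,q)$ has errors $\varepsilon^x_{pq},\varepsilon^y_{pq}\in(-\frac12,\frac12)$. Thus $\varepsilon$ ranges over $\mathcal E:=(-\frac12,\frac12)^{2L^2}$, and no sensor is assumed to be exactly placed. Put $s_{pq}:=\frac12+\varepsilon^x_{pq}$ and $t_{pq}:=\frac12+\varepsilon^y_{pq}$, extended $L$-periodically in both indices. Then

$$(A(\varepsilon)u)_{ij}:=w(i-1+s_{ij},\,j-1+t_{ij}),\qquad 1\le i,j\le n. \tag{2}$$

Each sensor applies a tensor product of filters $\frac1L[\frac12-\varepsilon,1,\dots,1,\frac12+\varepsilon]$. Up to normalization and the sign convention for $\varepsilon$, this is the matrix of [3, 8].

Transposing the image exchanges the roles of $\varepsilon^x$ and $\varepsilon^y$, so we concentrate on $\varepsilon^y$. The pixels with second index $j$ form *line* $j$. For $c=A(\varepsilon)u$, define the *line means* $m_j\in\mathbb R^L$ by

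$$m_j[p]:=\frac1N\sum_{k=0}^{N-1}c_{Lk+p,\,j}.$$

For $x\in[0,L]$, let

$$f_j(x):=\frac1n\int_{x-h}^{x-h+n}u(\xi,j-\tfrac12)\,d\xi,\qquad F_j:=\frac1L\sum_{k=j-h+1}^{j+h}f_k,\qquad g_j:=F_j(h).$$

Let $E$ be the space of continuous functions $\Phi$ on $[0,L]$ that are linear between consecutive integers and satisfy $\Phi(x)+\Phi(L-x)=2\Phi(h)$. It contains the constants and has dimension $d:=h+1$.

**Lemma 2.1.** *With $x_{pj}:=p-1+s_{pj}$, we have*

$$m_j[p]=(1-t_{pj})F_{j-1}(x_{pj})+t_{pj}F_j(x_{pj}). \tag{3}$$

*(i) If $0\le u\le1$ on the whole plane, then $|F_j(x)-g_j|\le 1/(2N)$ for $x\in[0,L]$.*

*(ii) Under the Neumann boundary condition, every $F_j$ belongs to $E$, and the linear map $u\mapsto(F_h,\dots,F_{n-h})$ is onto $E^{n-L+1}$.*

*Proof.* The intervals $[Lk+x-h,Lk+x+h]$, $0\le k<N$, tile $[x-h,x-h+n]$. Hence $\frac1N\sum_k w(Lk+x,j)=F_j(x)$. Since $w(x,\cdot)$ is linear on $[j-1,j]$, (3) follows. Next,

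$$f_j(x)-f_j(h)=\frac1n\int_0^{x-h}\big[u(n+\xi,j-\tfrac12)-u(\xi,j-\tfrac12)\big]\,d\xi .$$

In case (i), this is at most $h/n=1/(2N)$ in absolute value. In case (ii), the integrand is even in $\xi$, so $f_j$ and $F_j$ belong to $E$.

In case (ii), $f_j$ is determined by its value at $h$, which is the mean of line $j$, and by its slopes $(u_{n+1-i,j}-u_{ij})/n$, $1\le i\le h$. These $d$ functionals are independent, so $f_1,\dots,f_n\in E$ can be prescribed freely. For $h\le j\le n-h$, the function $F_j$ involves only $f_1,\dots,f_{j+h}$, and $f_{j+h}$ has a nonzero coefficient. This proves surjectivity. □

We also use the following commuting operators on sequences:

$$(Kv)_j:=\frac1L\sum_{k=j-h+1}^{j+h}v_k,\qquad (P_\tau v)_j:=(1-\tau)v_{j-1}+\tau v_j,\qquad(\nabla v)_j:=v_j-v_{j-1}.$$

## 3. Exact Calibration

In this section the data are noise-free, the boundary condition is Neumann, and $u\in\mathbb R^{n\times n}$ is unconstrained. We repeatedly use the fact that a nonzero real polynomial is nonzero almost everywhere.

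Replacing the functions $F_j$ in (3) by arbitrary elements of $E$ defines a linear map

$$T_{j,k}(\varepsilon):E^{k+1}\to\mathbb R^{kL},\qquad(\Phi_{j-1},\dots,\Phi_{j+k-1})\mapsto(m_j,\dots,m_{j+k-1}).$$

It depends on $j$ only modulo $L$. We first show that three consecutive lines generically determine the four functions that they involve.

**Lemma 3.1.** *If $L\ge4$, then for almost every $\varepsilon\in\mathcal E$ all the maps $T_{j,3}(\varepsilon)$ are injective.*

*Proof.* Fix $j$ and call the three lines 1, 2 and 3. They are distinct modulo $L$, so their parameters can be chosen independently. The entries of $T_{j,3}$ are polynomials in $(s,t)$. It therefore suffices to find one injective instance with parameters in the closed interval $[0,1]$. We make the following choices.

| Line | Sensors | $(s,t)$ | Values measured |
|---|---|---|---|
| 1 | $2\le p\le h+1$ | $(0,0)$ | $\Phi_0(1),\dots,\Phi_0(h)$ |
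| 1 | $h+2\le p\le L$ | $(1,1)$ | $\Phi_1(h+2),\dots,\Phi_1(L)$ |
| 2 | $p=h,\ h+1$ | $(1,0)$ | $\Phi_1(h),\ \Phi_1(h+1)$ |
| 2 | $h+2\le p\le L$ | $(0,1)$ | $\Phi_2(h+1),\dots,\Phi_2(L-1)$ |
| 3 | $p=h$ | $(1,0)$ | $\Phi_2(h)$ |
| 3 | $h+1\le p\le L$ | $(0,1)$ | $\Phi_3(h),\dots,\Phi_3(L-1)$ |

All other sensors get $s=t=\frac12$. Since $h\ge2$, these include $p=1$ in each line.

Suppose that all measurements vanish. By the symmetry defining $E$, we have $\Phi_1=0$, while $\Phi_0,\Phi_2,\Phi_3$ vanish on $[1,L-1]$. The sensors with $p=1$ in lines 1, 2 and 3 then give, in turn, $\Phi_0(0)=0$, $\Phi_2(0)=0$ and $\Phi_3(0)=0$. By symmetry the values at $L$ vanish too. □

For $1\le q\le L$, let $H_q$ be the matrix whose columns are the windows

$$(m_{j-3},\dots,m_{j+3})\in\mathbb R^{7L},\qquad j\equiv q \pmod L,\quad 4\le j\le n-3 .$$

The following condition can be checked from the data alone.

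**(R)** For each $q$, the matrix $H_q$ has rank $8d$, and its first $3L$ rows and its last $3L$ rows each have rank $4d$.

Under (R), a linear combination of the recorded windows reproduces the response to an ideal step, and the middle of this response displays the errors. Below, $\mathbf 0$ and $\mathbf 1$ are the constant vectors in $\mathbb R^L$.

**Lemma 3.2.** *If $c=A(\varepsilon)u$ satisfies (R), then $(t_{1q},\dots,t_{Lq})$ is the only $\zeta\in\mathbb R^L$ such that*

$$(\mathbf 0,\mathbf 0,\mathbf 0,\zeta,\mathbf 1,\mathbf 1,\mathbf 1)\in\operatorname{range}H_q. \tag{4}$$

*Proof.* By Lemma 2.1, the range of $H_q$ is contained in that of $T_{q-3,7}(\varepsilon)$, whose dimension is at most $8d$. By (R), the two ranges are equal. Likewise, $T_{q-3,3}(\varepsilon)$ and $T_{q+1,3}(\varepsilon)$ have rank $4d$ and are therefore injective.

Take $\Phi_{q-4}=\dots=\Phi_{q-1}=0$ and $\Phi_q=\dots=\Phi_{q+3}=1$. By (3), the image of this tuple is the vector in (4) with $\zeta[p]=t_{pq}$.

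Conversely, consider any tuple whose image has the form (4). Its first four functions are $0$, by injectivity of $T_{q-3,3}$. Its last four are $1$, by injectivity of $T_{q+1,3}$. Hence it is the tuple above. □

**Lemma 3.3.** *Suppose that $L\ge4$, $N\ge8L+20$ and all the maps $T_{j,3}(\varepsilon)$ are injective. Then (R) holds for almost every $u$.*

*Proof.* Fix $q$. The map $T_{q-3,7}$ is injective, because its first and last three lines together determine all eight functions.

Consider the columns $j=q+2Ll$, $1\le l\le8d$. The index sets $\{j-4,\dots,j+3\}$ are disjoint, since $2L\ge8$. They lie in $[h,n-h]$, since

$$2L-3\ge h\quad\text{and}\quad L(8L+17)+3\le n-h.$$

By Lemma 2.1(ii), we can choose $u$ so that the corresponding tuples $(F_{j-4},\dots,F_{j+3})$ form a basis of $E^8$. The three ranks in (R) then take their largest possible values $8d$, $4d$ and $4d$. The minors involved are polynomials in $u$, so the same holds for almost every $u$. □

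**Lemma 3.4.** *For every even $L$ and almost every $\varepsilon$, we have $\ker A(\varepsilon)=\ker A(0)$. For $L=2$ this kernel is trivial.*

*Proof.* Regard $K$ as a map from $v\in\mathbb R^n$, extended by reflection, to $((Kv)_0,\dots,(Kv)_n)$. By (2), every $A(\varepsilon)$ factors through $K\otimes K$, and $A(0)=P_{1/2}K\otimes P_{1/2}K$.

Suppose that $P_{1/2}Kv=0$. Then $(Kv)_j=a(-1)^j$ for $0\le j\le n$. This extends to all $j$, because $Kv$ is even and $2n$-periodic. Since $L$ is even, the alternating sum of $Kv$ over a period is zero, so $a=0$.

Thus $P_{1/2}$ is injective on the range of $K$, and

$$\ker A(0)=\ker(K\otimes K)\subset\ker A(\varepsilon).$$

A nonzero minor of $A(0)$ of maximal order stays nonzero for almost every $\varepsilon$, which gives equality.

For $L=2$, we have $(Kv)_0=v_1$ and $(Kv)_j=(v_j+v_{j+1})/2$, so $K$ is injective. □

Lemma 3.2 leads to the following procedure.

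> **Algorithm 1** (Calibration from noise-free data).
>
> Step 1: Form the line means and the matrices $H_q$, and check (R).
>
> Step 2: For each $q$, solve the linear problem (4) and set $\varepsilon^y_{pq}=\zeta[p]-\frac12$.
>
> Step 3: Repeat with the transposed data to obtain $\varepsilon^x$.

**Theorem 3.5.** *Assume the Neumann boundary condition.*

*(a) Let $L\ge4$ be even and $N\ge8L+20$. For almost every $\varepsilon\in\mathcal E$, and then for almost every $u\in\mathbb R^{n\times n}$, Algorithm 1 applied to $A(\varepsilon)u$ returns $\varepsilon$. Moreover, for all $\varepsilon'\in\mathcal E$ and $u'\in\mathbb R^{n\times n}$,*

$$A(\varepsilon')u'=A(\varepsilon)u\quad\Longleftrightarrow\quad\varepsilon'=\varepsilon\ \text{ and }\ u'-u\in\ker A(0).$$

*(b) Let $L=2$. For almost every $\varepsilon'\in\mathcal E$, the equation $A(\varepsilon')u'=c$ has a solution $u'\in\mathbb R^{n\times n}$ for every $c$.*

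*Proof.* By Lemmas 3.1 and 3.3, the data and their transpose satisfy (R) for almost every $\varepsilon$ and $u$. Both (R) and (4) involve only the data. Hence Lemma 3.2 applies to every pair $(\varepsilon',u')$ that produces these data, whether generic or not, and gives $\varepsilon'=\varepsilon$. The statement about $u'$ and part (b) follow from Lemma 3.4. □

Calibration is made possible by the irregularity of the errors. For example, at $\varepsilon=0$ all the vectors $m_j$ lie in one space of dimension at most $d$, and (R) fails.

## 4. A Calibration Algorithm for Mixed Noise

From now on, $L$ is any even number, $N\ge3$, and $u$ is any array on $\mathbb Z^2$ with values in $[0,1]$. This is the box constraint of [8] after rescaling. No boundary condition is imposed, so Neumann, periodic and zero extensions are all covered.

The observed pixels $z_{ij}$ are independent. With probability $1-r$, the value $z_{ij}$ is drawn from the normal law with mean $c_{ij}$ and variance $\sigma^2$. Otherwise it is $0$ or $1$, each with probability $r/2$. The levels $\sigma\ge0$ and $r\in[0,1)$ are known. Constants $C$ depend only on $L$, $\sigma$ and $r$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry.

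Let $M:=N-1$ and $D_j:=g_j-g_{j-1}$. Thus $LD_j$ is the mean of line $j+h$ of $u$ minus the mean of line $j-h$. For $1\le q\le L$, let $\mathbf D_q$ be the $M\times2$ matrix with rows

$$M^{-1/2}(D_{Ll+q},\,D_{Ll+q+1}),\qquad 0\le l<M.$$

Let $\kappa(u)$ be the least of the singular values of $\mathbf D_1,\dots,\mathbf D_L$, and define

$$\delta(\varepsilon):=\min_q\max_p|\varepsilon^y_{pq}-\varepsilon^y_{1q}|,\qquad\rho(\varepsilon,u):=\delta(\varepsilon)\,\kappa(u).$$

By Lemma 2.1(i), $m_j[p]$ is within $1/(2N)$ of $g_{j-1}+t_{pj}D_j$. Let $W_q$ be the $M\times2L$ matrix whose row $l$ lists these ideal values, multiplied by $M^{-1/2}$, first for $j=Ll+q$ and then for $j=Ll+q+1$. With $e_1,\dots,e_{2L}$ the standard basis, we have, for $1\le p\le L$,

$$\begin{aligned}W_q(e_p-e_1)&=\mathbf D_q\,(t_{pq}-t_{1q},\ 0)^T,\\ W_q(e_{L+p}-e_{L+1})&=\mathbf D_q\,(0,\ t_{p,q+1}-t_{1,q+1})^T,\\ W_q(e_{L+p}-e_p)&=\mathbf D_q\,(1-t_{pq},\ t_{p,q+1})^T.\end{aligned} \tag{5}$$

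Geometrically, the frames with the same $q$ give points on one side of a polygon. Two distinct points determine the line through that side, and consecutive lines meet at the vertices. The number $t_{pq}$ is the position of a point between two vertices. The algorithm carries out this construction with an estimate of $G_q:=W_q^TW_q$. The index $q+1$ is taken modulo $L$ in $b$ and $\beta$.

> **Algorithm 2** (Calibration under mixed noise).
>
> Step 1: For each pixel, put
> $$X:=\frac{z-r/2}{1-r},\qquad V:=X^2-\frac{z^2-r/2}{1-r}+\sigma^2.$$
> Compute $\hat m_j[p]:=N^{-1}\sum_kX_{Lk+p,j}$ and $\hat v_j[p]:=N^{-2}\sum_kV_{Lk+p,j}$.
>
> Step 2: Let $\hat W_q$ have rows $M^{-1/2}(\hat m_{Ll+q}^T,\hat m_{Ll+q+1}^T)$, $0\le l<M$. Put
> $$\Lambda_q:=\frac1M\sum_{l}\operatorname{diag}(\hat v_{Ll+q},\hat v_{Ll+q+1}),\qquad\hat G_q:=\hat W_q^T\hat W_q-\Lambda_q .$$
>
> Step 3: Choose $b_q\in\{1,\dots,L\}$ to maximize $(e_p-e_1)^T\hat G_q(e_p-e_1)$ over $p$. Put $S_q:=[\,e_{b_q}-e_1,\ e_{L+b_{q+1}}-e_{L+1}\,]$.
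>
> Step 4: Compute $(\alpha_{pq},\beta_{p,q+1})^T:=(S_q^T\hat G_qS_q)^{-1}S_q^T\hat G_q(e_{L+p}-e_p)$.
>
> Step 5: Let $\hat t_{pq}$ be $\beta_{pq}/(\alpha_{pq}+\beta_{pq})$, clipped to $[0,1]$, and output $\hat\varepsilon^y_{pq}:=\hat t_{pq}-\frac12$. If some inverse or quotient is undefined, output $\hat\varepsilon^y:=0$.

For fixed $L$, the cost is $O(n^2)$. The algorithm uses neither $\rho$ nor any tuning parameter.

## 5. Error Analysis

We first analyze Steps 3–5 for arbitrary symmetric matrices $\hat G_q$. In this section $\delta=\delta(\varepsilon)$, $\kappa=\kappa(u)$ and $\rho=\delta\kappa$.

**Lemma 5.1.** *Suppose that $\rho>0$ and that, for all $q$ and all $a,b\in\mathbb R^{2L}$,*

$$|a^T(\hat G_q-G_q)b|\le\lambda_1\big(|W_qa|\,|b|+|a|\,|W_qb|\big)+\lambda_2|a|\,|b|. \tag{6}$$

*Let $\eta:=\lambda_1/\rho+\lambda_2/\rho^2$. Then $\|\hat\varepsilon^y-\varepsilon^y\|_\infty\le144\eta$. If $\eta\le1/144$, all inverses and quotients in Steps 4 and 5 are defined.*

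*Proof.* The error never exceeds 1, so we may assume that $\eta\le1/144$.

We begin with Step 3. Fix $q$, and put $\nu_p:=|W_q(e_p-e_1)|^2$ and $\nu_*:=\max_p\nu_p$. By (5), $\nu_p$ is proportional to $(t_{pq}-t_{1q})^2$, and $\nu_*\ge\rho^2$. By (6), the quantity maximized in Step 3 differs from $\nu_p$ by at most

$$2\sqrt2\,\lambda_1\sqrt{\nu_*}+2\lambda_2\le3\eta\nu_*.$$

Hence $\nu_{b_q}\ge(1-6\eta)\nu_*\ge\nu_*/4$. Therefore $\Delta_q:=t_{b_qq}-t_{1q}$ satisfies $|\Delta_q|\ge\delta/2$.

For Step 4, fix $p$ and $q$, and put

$$S:=S_q\operatorname{diag}(\Delta_q,\Delta_{q+1})^{-1},\qquad\theta:=(1-t_{pq},\,t_{p,q+1})^T,\qquad k:=e_{L+p}-e_p-S\theta .$$

By (5), $W_qS=\mathbf D_q$ and $W_qk=0$. Also $\|S\|\le2\sqrt2/\delta$ and $|k|\le6/\delta$.

Let $\Gamma:=\mathbf D_q^T\mathbf D_q$, so that $\|\Gamma^{-1/2}\|\le1/\kappa$. For a unit vector $x\in\mathbb R^2$, the vector $a=S\Gamma^{-1/2}x$ satisfies $|W_qa|=1$ and $|a|\le3/\rho$. Put $\tilde\Gamma:=\Gamma^{-1/2}S^T\hat G_qS\Gamma^{-1/2}$. Applying (6) with $b=a$ and with $b=k$ gives

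$$\|\tilde\Gamma-I\|\le9\eta,\qquad|\Gamma^{-1/2}S^T\hat G_qk|\le\frac{6\lambda_1}{\delta}+\frac{18\lambda_2}{\rho\delta}\le18\kappa\eta .$$

In particular, Step 4 is defined and $\|\tilde\Gamma^{-1}\|\le2$. Moreover,

$$(\Delta_q\alpha_{pq},\,\Delta_{q+1}\beta_{p,q+1})^T-\theta=\Gamma^{-1/2}\tilde\Gamma^{-1}\Gamma^{-1/2}S^T\hat G_qk,$$

and the right side has norm at most $36\eta$.

Using this for $q$ and for $q-1$, we obtain

$$\Delta_q\alpha_{pq}=1-t_{pq}+\omega,\qquad\Delta_q\beta_{pq}=t_{pq}+\omega',\qquad|\omega|,|\omega'|\le36\eta.$$

The quotient in Step 5 is thus defined. It differs from $t_{pq}$ by

$$\frac{|(1-t_{pq})\omega'-t_{pq}\omega|}{1+\omega+\omega'}\le72\eta .$$

Clipping does not increase this error. □

We next verify (6) for the matrices of Step 2.

**Lemma 5.2.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C$ such that (6) holds with $\lambda_1=\Xi/N$ and $\lambda_2=\Xi/N^{3/2}$.*

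*Proof.* For each pixel, $\mathbb Ez=(1-r)c+r/2$ and $\mathbb Ez^2=(1-r)(c^2+\sigma^2)+r/2$. Hence $\mathbb EX=c$ and $\mathbb EV=\operatorname{Var}X$. Also $\mathbb EX^4$ and $\mathbb EV^2$ are at most $C$.

Fix $q$ and drop it from the notation. Write $\hat W=W+B+Z$, where $B:=\mathbb E\hat W-W$. By Lemma 2.1(i), $\|B\|_F\le C/N$. The entries of $Z$ come from disjoint sets of pixels, so they are independent and centered. Each is $M^{-1/2}$ times an average of $N$ independent terms. Therefore

$$\mathbb EZ_{lp}^2\le CN^{-2},\qquad\mathbb EZ_{lp}^4\le CN^{-4},\qquad\mathbb EZ^TZ=\mathbb E\Lambda .$$

Let $\Pi$ be the orthogonal projector onto the range of $W$. Then

$$\hat G-G=W^T\Pi(B+Z)+(B+Z)^T\Pi W+R,$$

where

$$R:=B^TB+B^TZ+Z^TB+(Z^TZ-\mathbb EZ^TZ)-(\Lambda-\mathbb E\Lambda).$$

Since $\operatorname{tr}\Pi\le2L$, we have $\mathbb E\|\Pi Z\|_F^2=\sum_{l,p}\Pi_{ll}\,\mathbb EZ_{lp}^2\le CN^{-2}$.

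The entries of $B^TB$, $B^TZ$ and $\Lambda-\mathbb E\Lambda$ have second moments at most $CN^{-4}$. Each entry of $Z^TZ$ is a sum of $M$ independent terms of variance at most $CN^{-4}$. Thus $\mathbb E\|R\|_F\le CN^{-3/2}$.

The lemma follows on taking $\Xi$ to be the sum over $q$ of $N\|\Pi(B+Z)\|_F+N^{3/2}\|R\|_F$. □

**Theorem 5.3.** *Let $L$ be even, $N\ge3$, $\varepsilon\in\mathcal E$ and $0\le u\le1$. If $\rho=\rho(\varepsilon,u)>0$, then under the noise model of section 4, Algorithm 2 satisfies*

$$\mathbb E\|\hat\varepsilon^y-\varepsilon^y\|_\infty\le C\min\Big\{1,\ \frac1{N\rho}+\frac1{N^{3/2}\rho^2}\Big\}.$$

*The same bound holds for $\varepsilon^x$, with the data and the definition of $\rho$ transposed.*

*Proof.* Combine Lemmas 5.1 and 5.2, and recall that the error is at most 1. □

The next result shows that the box constraint removes most of the ambiguity found for $L=2$ in Theorem 3.5(b).

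**Corollary 5.4.** *Let $L$ be even, $N\ge3$, and let $u,u'$ take values in $[0,1]$. If $A(\varepsilon')u'=A(\varepsilon)u$ and $\rho=\rho(\varepsilon,u)>0$, then*

$$\|\varepsilon'^{\,y}-\varepsilon^y\|_\infty\le\frac{288\sqrt{2L}}{N\rho}.$$

*Proof.* Let $W_q'$ be the ideal matrices of $(\varepsilon',u')$. The two pairs have the same line means, so Lemma 2.1(i) gives $\|W_q'-W_q\|\le\lambda:=\sqrt{2L}/N$. Hence $\hat G_q:=W_q'^TW_q'$ satisfies (6) with $\lambda_1=\lambda$ and $\lambda_2=\lambda^2$.

If $\lambda/\rho>1/288$, the claim is trivial. Otherwise $\eta\le2\lambda/\rho\le1/144$, so Steps 4 and 5 are defined and each $W_q'S_q$ has rank two. By (5) for $(\varepsilon',u')$, the regression in Step 4 is then exact, and the output is $\varepsilon'^{\,y}$. Lemma 5.1 completes the proof. □

We add three remarks.

First, for images with independent, identically distributed, nonconstant pixels, the law of large numbers gives $\kappa(u)$ of order $N^{-1/2}$ in probability. For fixed errors with $\delta(\varepsilon)>0$, the bound of Theorem 5.3 is then of order $N^{-1/2}$, at any impulse density $r<1$.

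Second, the index $p$ is only a label in Algorithm 2 and its analysis. Thus $2L$ frames, two for each $q$, suffice to estimate their own errors $\varepsilon^y$, with $\delta$ computed from those frames.

Third, the partial derivatives of $w$ are bounded by $1/L$. Hence

$$\|A(\hat\varepsilon)u-A(\varepsilon)u\|_\infty\le\tfrac2L\|\hat\varepsilon-\varepsilon\|_\infty .$$

This bounds the modeling error made by using $A(\hat\varepsilon)$ in the $\mathrm{env}_{\ell^1}$/TV model.

## 6. Optimality of the Rate

Algorithm 2 discards everything except line sums. We now show that, in the worst case, no estimator does better by more than a constant factor. Let $Q_\mu:=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, and let KL denote the Kullback-Leibler divergence.

**Lemma 6.1.** *There is an absolute constant $C_0$ such that, whenever $|\mu|,|\mu'|\le R$,*

$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le C_0\min\{1,R^2\}\,|\mu-\mu'|^2.$$

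*Proof.* Joint convexity of KL gives the bound $|\mu-\mu'|^2/2$, which suffices for $R\ge1$.

Let $R<1$. The density of $Q_\mu$ with respect to $Q_0$ is

$$\pi_\mu(x)=e^{-|\mu|^2/2}\cosh\langle\mu,x\rangle\ge e^{-1/2},$$

and $\int\pi_\mu\pi_{\mu'}\,dQ_0=\cosh\langle\mu,\mu'\rangle$. Bounding KL by the $\chi^2$ divergence, we obtain

$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le e^{1/2}\int(\pi_\mu-\pi_{\mu'})^2\,dQ_0=e^{1/2}\sum_{k\ge1}\frac{|\mu^{\otimes2k}-\mu'^{\otimes2k}|^2}{(2k)!}.$$

By telescoping, $|\mu^{\otimes2k}-\mu'^{\otimes2k}|\le2kR^{2k-1}|\mu-\mu'|$, and the claim follows. □

Put $L_1:=2L+1$ and $\kappa_0:=1/(16L\sqrt{L_1})$.

**Theorem 6.2.** *Let $L$ be even, $\sigma>0$, $N\ge2L_1$, $0<\delta\le\frac14$ and $0<\kappa\le\kappa_0$. There is $c_0>0$, depending only on $L$ and $\sigma$, such that every estimator $\tilde\varepsilon^y$ satisfies*

$$\sup\mathbb E\|\tilde\varepsilon^y-\varepsilon^y\|_\infty\ge c_0\min\Big\{1,\ \frac1{N\delta\kappa}+\frac1{N^{3/2}\delta\kappa^2}\Big\}.$$

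*The supremum is over $\varepsilon\in\mathcal E$ and $0\le u\le1$ with $\delta(\varepsilon)\ge\delta$ and $\kappa(u)\ge\kappa$. It may be restricted to images with the Neumann boundary condition.*

*Proof.* Impulses can be added to Gaussian data without knowing $(\varepsilon,u)$, so we may assume that $r=0$.

*The two hypotheses.* Let $0<\Delta\le\frac14$, $\tau_0:=\frac14$ and $\tau_1:=\frac14+\Delta$. Under hypothesis $k\in\{0,1\}$, set $s_{pq}=\frac12$ and

$$t_{pq}=\begin{cases}\tau_k+\delta,&p=2,\\ \tau_k,&p\ne2.\end{cases}$$

Then $\delta(\varepsilon)=\delta$. Let $\mathbf e$ be the unit impulse at $0$, and put $\phi^{(k)}:=P_{\tau_{1-k}}\mathbf e$. This sequence is supported on $\{0,1\}$, and both of its values there lie in $[\frac14,\frac34]$. Put

$$J:=L\lfloor N/(2L_1)\rfloor,\qquad a:=8L\sqrt{L_1}\,\kappa\le\tfrac12.$$

With independent uniform signs $\omega_1,\dots,\omega_J$, define

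$$u_{ij}:=\frac12+a\sum_{\nu=1}^J\omega_\nu\,\phi^{(k)}_{j-\nu L_1}.$$

This image takes values in $[0,1]$ and does not depend on $i$. Since $JL_1\le n/2$, it equals $\frac12$ on the first $h$ and last $h$ lines and beyond them. Thus it agrees with its Neumann extension wherever that extension is used.

*The value of $\kappa(u)$.* Let $\gamma:=\nabla K\phi^{(k)}$. It is supported on $[-h,h+1]$, and its values at both endpoints have modulus at least $1/(4L)$. We have

$$D_j=a\sum_\nu\omega_\nu\gamma_{j-\nu L_1}.$$

The supports of these terms are separated by zeros and lie in $[2,n-L]$. Since $L_1\equiv1\pmod L$, the centers $\nu L_1$ meet each residue class modulo $L$ exactly $J/L$ times. Hence, for every $q$,

$$\mathbf D_q^T\mathbf D_q=\frac{a^2J}{LM}\sum_{i\in\mathbb Z}(\gamma_i,\gamma_{i+1})^T(\gamma_i,\gamma_{i+1})\succeq\frac{a^2}{4L_1}\cdot\frac{I}{16L^2}=\kappa^2I .$$

Here we kept only the terms $i=-h-1$ and $i=h+1$, and used $J/L\ge N/(4L_1)$. Thus $\kappa(u)\ge\kappa$ for every choice of signs.

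*The distance between the hypotheses.* By (2),

$$c_{ij}-\frac12=a\sum_\nu\omega_\nu\Big[P_{\tau_k}K\phi^{(k)}+\delta\,\mathbb 1_{\{i\equiv2\ (\mathrm{mod}\ L)\}}\nabla K\phi^{(k)}\Big]_{j-\nu L_1}.$$

The terms of this sum occupy disjoint blocks of $n\times(L+2)$ pixels. After subtracting $\frac12$ and dividing by $\sigma$, the observed blocks are independent with a common law $Q_{\mu_k}$. The remaining pixels have the same law under both hypotheses. The bracket equals an entry of $P_{t_{ij}}K\phi^{(k)}$ and so lies in $[0,1]$. Therefore

$$|\mu_k|\le R:=a\sqrt{n(L+2)}/\sigma.$$

The first term in the bracket is $P_{\tau_0}P_{\tau_1}K\mathbf e$ under both hypotheses. The second terms differ by $\delta\Delta\nabla^2K\mathbf e$ or by zero, and the entries of $\nabla^2K\mathbf e$ have modulus at most 1. Hence $|\mu_0-\mu_1|\le\delta\Delta R$.

We have $J\le N$, and $R^2$ is a constant multiple of $N\kappa^2$. By Lemma 6.1, the divergence between the two laws of the data is at most $\Delta^2\Theta$, where

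$$\Theta:=C_1\,\delta^2N^2\kappa^2\min\{1,N\kappa^2\}$$

and $C_1$ depends only on $L$ and $\sigma$.

Choose $\Delta:=\min\{\frac14,(2\Theta)^{-1/2}\}$. By Pinsker's inequality, the total variation distance between the two laws is at most $\frac12$. The two values of $\varepsilon^y$ are at distance $\Delta$. So under one hypothesis, any estimator errs by at least $\Delta/2$ with probability at least $\frac14$. For some choice of signs, its mean error is therefore at least $\Delta/8$, which gives the stated bound. □

**Corollary 6.3.** *Let $L$ be even, $\sigma>0$, $0\le r<1$, $N\ge4L+2$ and $0<\rho\le\kappa_0/4$. Over $\varepsilon\in\mathcal E$ and $0\le u\le1$,*

$$\inf_{\tilde\varepsilon^y}\ \sup_{\rho(\varepsilon,u)\ge\rho}\mathbb E\|\tilde\varepsilon^y-\varepsilon^y\|_\infty\asymp\min\Big\{1,\ \frac1{N\rho}+\frac1{N^{3/2}\rho^2}\Big\},$$

*with constants depending only on $L$, $\sigma$ and $r$. In particular, the minimax error tends to zero if and only if $N^{3/4}\rho\to\infty$.*

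*Proof.* The upper bound is Theorem 5.3. For the lower bound, apply Theorem 6.2 with $\delta=\frac14$ and $\kappa=4\rho$. □

For fixed $\rho$, the rate is $1/N$. A known test chart cannot improve this order when $\sigma>0$. Indeed, changing one error by $\Delta$ changes only $N^2$ pixels, each by at most $\Delta/L$.

## 7. Conclusion

A Bose-Boo array can calibrate itself from one exposure. With noise-free data and the Neumann boundary condition, calibration is generically exact for $L\ge4$ and $N\ge8L+20$, while for $L=2$ it is impossible without a constraint on the image. For bounded intensities and mixed noise of known levels, Algorithm 2 works for every even $L$ whenever $\rho>0$. It attains the minimax rate in $N$ and $\rho$ when Gaussian noise is present.

These results are theoretical and concern the discrete model (2), in which the scene is constant on HR pixels. We make no claim for scenes with finer structure. The bound $N\ge8L+20$ has not been optimized. When $\delta$ and $\kappa$ are prescribed separately, the second terms in Theorems 5.3 and 6.2 differ by a factor $1/\delta$, and we have not closed this gap.

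## References

[1] S. Alliney and C. Morandi. Digital image registration using projections. IEEE Transactions on Pattern Analysis and Machine Intelligence, 8(2):222–233, 1986.

[2] L. Baboulaz and P. L. Dragotti. Exact feature extraction using finite rate of innovation principles with an application to image super-resolution. IEEE Transactions on Image Processing, 18(2):281–298, 2009.

[3] N. K. Bose and K. J. Boo. High-resolution image reconstruction with multisensors. International Journal of Imaging Systems and Technology, 9(4):294–304, 1998.

[4] T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. The Annals of Statistics, 46(1):60–89, 2018.

[5] D. Fu, G. Litterio, P. Felzenszwalb, and R. Zia. Multiscale super resolution without image priors. arXiv:2604.21810, 2026.

[6] H. Fu and J. Barlow. A regularized structured total least squares algorithm for high-resolution image reconstruction. Linear Algebra and its Applications, 391:75–98, 2004.

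[7] W. A. Fuller. Measurement Error Models. Wiley, New York, 1987.

[8] W. Long, Y. Lu, L. Shen, and Y. Xu. High-resolution image reconstruction: an $\mathrm{env}_{\ell^1}$/TV model and a fixed-point proximity algorithm. International Journal of Numerical Analysis and Modeling, 14(2):255–282, 2017.

[9] I. Markovsky and P. Rapisarda. Data-driven simulation and control. International Journal of Control, 81(12):1946–1959, 2008.

[10] M. K. Ng, J. Koo, and N. K. Bose. Constrained total least-squares computations for high-resolution image reconstruction with multisensors. International Journal of Imaging Systems and Technology, 12(1):35–42, 2002.

[11] D. Robinson and P. Milanfar. Statistical performance analysis of super-resolution. IEEE Transactions on Image Processing, 15(6):1413–1428, 2006.

[12] F. Šroubek, G. Cristóbal, and J. Flusser. A unified approach to superresolution and multichannel blind deconvolution. IEEE Transactions on Image Processing, 16(9):2322–2332, 2007.

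[13] A. B. Tsybakov. Introduction to Nonparametric Estimation. Springer, New York, 2009.

[14] P. Vandewalle, L. Sbaiz, J. Vandewalle, and M. Vetterli. Super-resolution from unregistered and totally aliased signals using subspace methods. IEEE Transactions on Signal Processing, 55(7):3687–3703, 2007.

[15] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor. A note on persistency of excitation. Systems & Control Letters, 54(4):325–329, 2005.
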